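# A Gradient Identity for the Global Optimality of Local Minima in Induced Models

Claude

*Autonomous unpublished manuscript*

**Kawaguchi, Huang, and Kaelbling (2019) showed that the loss at a differentiable local minimum of a nonconvex model equals the globally optimal loss of an induced model, the perturbable gradient basis model. This article proves their theorem, at full strength, from one identity. At the coefficients that reproduce the trained model, the gradient of the induced convex objective is the list of the gradients of the original objective at the perturbed parameters. The proof takes one paragraph and needs no lemma. It also exhibits a minimizer and yields a converse. In addition, the two applications of the theorem, to residual networks and to deep networks with partial linear structures, are reduced to a single rank-one perturbation of a single layer.**

## 1 Introduction

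Training a neural network is a nonconvex problem, and it is NP-hard in the worst case (Blum & Rivest, 1992). Guarantees on the quality of local minima were therefore obtained first for particular architectures, such as deep linear networks (Kawaguchi, 2016; Laurent & von Brecht, 2018) and residual networks (Shamir, 2018; Kawaguchi & Bengio, 2019). Kawaguchi, Huang, and Kaelbling (2019), abbreviated below as KHK, found a guarantee that is nearly independent of the architecture. Take the partial derivatives of the model at nearby parameters that make the same training predictions, and use them as basis functions. Their main theorem says that no linear combination of these functions has a smaller loss than the local minimum. Kawaguchi and Kaelbling (2020) later extended it to regularized objectives.

The theorem asserts that a certain convex problem has a certain optimal value. The most direct way to verify such an assertion is to write down a point with that value and check that the gradient vanishes there. This article shows that this is all that is needed. Its contributions are the following:

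- We prove the main theorem of KHK (theorem 2) from one gradient identity. The whole proof is the paragraph in section A.2, and it depends on no other result of this article.
- The identity also gives a necessary and sufficient condition for the conclusion of the theorem (corollary 1).
- We prove both applications in KHK (theorems 3 and 4) from one lemma about one layer. This removes the simultaneous perturbations of many layers that occupy much of the original appendix.

The original proof of theorem 2 is already elementary, and ours rests on the same facts of calculus. The gain there is the removal of the intermediate steps, which section 3.3 lists. The largest reduction in length is for theorem 4.

Three ideas come from earlier work. Laurent and von Brecht (2018, claim 1) observed that nearby parameters with the same output are again local minima, and KHK use this as well. The first-order agreement between a composite objective and its convex linearization underlies the Gauss–Newton method (see Burke & Ferris, 1995). Our identity is a form of this agreement with several base points. Finally, the rank-one perturbations in section 4 are those of Laurent and von Brecht (2018) and Kawaguchi and Bengio (2019).

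## 2 Preliminaries

We keep the setting of KHK, and we number the assumptions and theorems as they do.

**2.1 Problem Description.** Fix training pairs $(x_1,y_1),\dots,(x_m,y_m)$ and weights $\lambda_1,\dots,\lambda_m>0$. A model with parameter $\theta\in\mathbb R^{d_\theta}$ predicts $f(x;\theta)\in\mathbb R^{d_y}$. With a nonnegative loss $\ell$, the training objective is

$$L(\theta)=\sum_{i=1}^m\lambda_i\,\ell(f(x_i;\theta),y_i).$$

**2.2 Notation.** We collect the predictions as the columns of a matrix and regard the loss as a function of that matrix:

$$F(\theta)=[f(x_1;\theta),\dots,f(x_m;\theta)]\in\mathbb R^{d_y\times m},\qquad \Phi([q_1,\dots,q_m])=\sum_{i=1}^m\lambda_i\,\ell(q_i,y_i).$$

Thus $L=\Phi\circ F$. We write $\partial_k$ for the derivative in the $k$th variable, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $B(\theta,\epsilon)$ for an open Euclidean ball.

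Besides the chain rule, we use two textbook facts. The gradient of a differentiable function vanishes at a minimizer over an open set. A differentiable convex function attains its global minimum wherever its gradient vanishes.

## 3 Nonconvex Optimization Landscapes through a Gradient Identity

This section states the main theorem and the identity behind it. All proofs are in the appendix.

**3.1 Assumptions.** Let $\Omega$ be the set of parameters at which $F$ is not differentiable, and let $\tilde\Omega$ be its closure. Hence $\theta\notin\tilde\Omega$ means that $F$ is differentiable on a ball around $\theta$. The two assumptions are those of KHK.

**Assumption 1** (Loss). Each map $q\mapsto\ell(q,y_i)$ is convex and differentiable. Consequently, so is $\Phi$.

**Assumption 2** (Model). For some $g:\mathbb R^{d_\theta}\to\mathbb R^{d_\theta}$, we have $F(\theta)=\sum_{k=1}^{d_\theta}g(\theta)_k\,\partial_kF(\theta)$ whenever $\theta\notin\Omega$.

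Any network with a trainable linear last layer satisfies assumption 2. One takes $g(\theta)$ to agree with $\theta$ on that layer and to be zero elsewhere.

**3.2 Theory for Critical Points.** The method is easiest to see without perturbations. The objective of the gradient basis model is the convex function

$$L_\theta(\alpha)=\Phi\Big(\sum_{k=1}^{d_\theta}\alpha_k\,\partial_kF(\theta)\Big),\qquad\alpha\in\mathbb R^{d_\theta}.$$

Its value and gradient at $g(\theta)$ are the value and gradient of $L$ at $\theta$. This gives theorem 1 of KHK together with its converse.

**Theorem 1.** *Under assumptions 1 and 2, a point $\theta\notin\Omega$ is a critical point of $L$ if and only if $L(\theta)=\inf_\alpha L_\theta(\alpha)$.*

**3.3 Theory for Local Minima.** For $\epsilon\ge0$, the perturbations that preserve the predictions form the set

$$\mathcal V[\theta,\epsilon]=\{v\in\mathbb R^{d_\theta}:\|v\|_2\le1,\ F(\theta+\epsilon v)=F(\theta)\},$$

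which contains $0$. Let $S=\{S_1,\dots,S_{|S|}\}$ be a finite subset, written $S\subseteq_{\rm fin}\mathcal V[\theta,\epsilon]$, and let $\alpha\in\mathbb R^{d_\theta\times|S|}$. The predictions and the objective of the perturbable gradient basis model are

$$\tilde F_\theta(\alpha,\epsilon,S)=\sum_{k=1}^{d_\theta}\sum_{j=1}^{|S|}\alpha_{k,j}\,\partial_kF(\theta+\epsilon S_j),\qquad \tilde L_\theta(\alpha,\epsilon,S)=\Phi\big(\tilde F_\theta(\alpha,\epsilon,S)\big).$$

The main theorem of KHK reads as follows.

**Theorem 2.** *Under assumptions 1 and 2, let $\theta\notin\tilde\Omega$ be a local minimum of $L$. Then there is an $\epsilon_0>0$ such that every $\epsilon\in[0,\epsilon_0)$ satisfies*

$$L(\theta)=\inf_{\substack{S\subseteq_{\rm fin}\mathcal V[\theta,\epsilon],\\ \alpha\in\mathbb R^{d_\theta\times|S|}}}\tilde L_\theta(\alpha,\epsilon,S).\tag{3.1}$$

The proof takes $S_1=0$ and evaluates the gradient at $\alpha^*=[g(\theta),0,\dots,0]$:

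$$\nabla_\alpha\tilde L_\theta(\alpha^*,\epsilon,S)=\big[\nabla L(\theta+\epsilon S_1),\ \dots,\ \nabla L(\theta+\epsilon S_{|S|})\big].\tag{3.2}$$

Every column on the right is zero, so $\alpha^*$ solves the convex problem.

For comparison, KHK first prove an orthogonality lemma by means of nested balls. They then bound $\tilde L_\theta$ from below at an arbitrary $\alpha$ and expand the bound. One group of terms cancels by the lemma, and a second cancels by assumption 2 and another use of the lemma. The opposite inequality is argued separately. With equation 3.2, only one value of $\alpha$ is examined. There is nothing to expand or cancel, and the equality is obtained in one step.

Equation 3.2 does not depend on local minimality, so it also determines exactly when equation 3.1 holds.

**Corollary 1.** *Under assumptions 1 and 2, fix $\theta$ and $\epsilon\ge0$ such that $\theta+\epsilon v\notin\Omega$ for all $v\in\mathcal V[\theta,\epsilon]$. Then equation 3.1 holds if and only if all these points $\theta+\epsilon v$ are critical points of $L$.*

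*3.3.1 Geometric View.* Varying the $k$th parameter from $\theta+\epsilon S_j$ moves the predictions of the original model along a curve through $F(\theta)$. Varying $\alpha_{k,j}$ from $\alpha^*$ moves the predictions of the induced model along a line through the same point, with the same velocity. The loss therefore has the same slope along both. This is entry $(k,j)$ of equation 3.2.

*3.3.2 Examples.* The proof has one step each for assumption 2, differentiability of the loss, local minimality, and convexity. The following examples show that none of the four can be omitted. In each, $m=\lambda_1=1$ and $\theta=0$, and only the named hypothesis fails. The left side of equation 3.1 is $1$, while the right side is $0$ for every $\epsilon>0$.

**Example 1: Assumption 2.** Take $F(\theta)=1+\theta^2$ and $\Phi(q)=q^2$. The induced model is identically zero.

**Example 2: Differentiability of the Loss.** Take $F(\theta)=(\theta_1,\theta_1\theta_2)^\top$ and $\Phi(q)=|q_1|+|q_2-1|$, a variant of an example of Laurent and von Brecht (2018). Then $L\ge1$ whenever $|\theta_2|\le1$, but $\partial_1F(0,0)$ and $\partial_1F(0,\epsilon)$ span $\mathbb R^2$.

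**Example 3: Local Minimality.** Take $F(\theta)=\theta_1\theta_2$ and $\Phi(q)=(q-1)^2$. The origin is a saddle point, and $\partial_2F(\epsilon,0)=\epsilon$ spans $\mathbb R$.

**Example 4: Convexity.** Take $F(\theta)=\theta$ and a smooth $\Phi\ge0$ that equals $1$ near the origin and vanishes somewhere else.

## 4 Applications to Deep Neural Networks

The two applications in KHK say that equation 3.1 remains true when certain features are added to the induced model. By the same reasoning as before, we need only check that the gradient in the new coefficients vanishes. Throughout, $X=[x_1,\dots,x_m]\in\mathbb R^{d_x\times m}$, and $S$ and $\alpha$ range as in equation 3.1.

**4.1 Example: ResNets.** Consider the model

$$f(x;\theta)=W(x+Rz(x;u)),\tag{4.1}$$

with parameters $\theta=(W,R,u)$, where $W\in\mathbb R^{d_y\times d_x}$, $R\in\mathbb R^{d_x\times d_z}$, and the residual function $z$ is arbitrary. Let $z(X;u)\in\mathbb R^{d_z\times m}$ have columns $z(x_i;u)$.

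*4.1.1 Background.* Shamir (2018) compared the local minima of this model with linear predictors when $d_y=1$. Kawaguchi and Bengio (2019) treated several outputs under the following assumptions:

PA1: $d_y\le\min\{d_x,d_z\}$.

PA2: The loss is convex and differentiable in the prediction.

For a finite training set, their result is as follows.

**Proposition 1** *(Kawaguchi & Bengio, 2019). Under PA1 and PA2, every local minimum for the model in equation 4.1 satisfies $L(\theta)=\inf_{\alpha_w,\alpha_r}\Phi(\alpha_wX+\alpha_rz(X;u))$.*

*4.1.2 Result.* At differentiable local minima, KHK added the induced model to this guarantee, again under PA1. We need only the part $d_y\le d_x$ of that assumption.

**Theorem 3.** *Let $f$ be as in equation 4.1 with $d_y\le d_x$. Under assumption 1, let $\theta\notin\tilde\Omega$ be a local minimum of $L$. Then for all sufficiently small $\epsilon\ge0$,*

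$$L(\theta)=\inf_{S,\alpha,\alpha_w,\alpha_r}\Phi\big(\alpha_wX+\alpha_rz(X;u)+\tilde F_\theta(\alpha,\epsilon,S)\big),$$

*where $\alpha_w\in\mathbb R^{d_y\times d_x}$ and $\alpha_r\in\mathbb R^{d_y\times d_z}$.*

**4.2 Example: Deep Networks with Partial Linear Structures.** Let $\theta$ consist of the matrices $W^{(l)}\in\mathbb R^{d_l\times d_{l-1}}$ for $1\le l\le H+1$, where $d_0=d_x$ and $d_{H+1}=d_y$. On the training inputs, the network computes

$$h^{(0)}(\theta)=X,\qquad h^{(l)}(\theta)=\sigma^{(l)}\big(W^{(l)}h^{(l-1)}(\theta)\big),\qquad F(\theta)=W^{(H+1)}h^{(H)}(\theta).\tag{4.2}$$

Each unit applies its own arbitrary activation function to its own preactivation. This convention is implicit in the proof of KHK, and section A.7 shows that their statement is false without it.

For $0\le t\le H$, we write $\theta\in\Theta_{d_y,t}$ if there are sets $J^{(l)}\subseteq\{1,\dots,d_l\}$, for $t<l\le H$, with the following properties:

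1. $|J^{(l)}|\ge d_y$.
2. For all parameters in some ball around $\theta$, the matrices $h^{(l)}$ and $W^{(l)}h^{(l-1)}$ agree in the rows $J^{(l)}$.
3. If $l<H$, then $W^{(l+1)}_{i,j}=0$ whenever $j\in J^{(l)}$ and $i\notin J^{(l+1)}$.

In words, the selected units act linearly near $\theta$ and feed only selected units. We set $J^{(H+1)}=\{1,\dots,d_y\}$.

*4.2.1 Background.* The prototype is the deep linear network, for which Laurent and von Brecht (2018) assumed PA2 and the following:

PA3: All activation functions are the identity.

PA4: Every hidden width is at least $\min\{d_x,d_y\}$.

**Proposition 2** *(Laurent & von Brecht, 2018). Under PA2, PA3, and PA4, all local minima for the model in equation 4.2 are global.*

Their proof locates the first rank-deficient partial product of the weight matrices. It then perturbs all later layers together and eliminates the perturbations one by one. Zhang (2019) developed this technique for networks with a bottleneck, and Trager, Kohn, and Bruna (2020) gave a geometric treatment of linear networks. KHK also perturb a range of layers together, and they isolate the desired features by repeated differencing.

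*4.2.2 Result.* The following is theorem 4 of KHK.

**Theorem 4.** *Let $f$ be as in equation 4.2, and let $0\le t\le H$. Under assumption 1, let $\theta\in\Theta_{d_y,t}\setminus\tilde\Omega$ be a local minimum of $L$. Then for all sufficiently small $\epsilon\ge0$,*

$$L(\theta)=\inf_{S,\alpha,\alpha_h}\Phi\Big(\sum_{l=t}^H\alpha_h^{(l+1)}h^{(l)}(\theta)+\tilde F_\theta(\alpha,\epsilon,S)\Big),$$

*where $\alpha_h^{(l+1)}\in\mathbb R^{d_y\times d_l}$.*

Taking $t=0$ and selecting every unit recovers proposition 2 when all hidden widths are at least $d_y$. Neither proposition is used in our proofs.

**4.3 Proof Idea in the Applications.** Let $G=\nabla\Phi(F(\theta))$. The first lemma says that any features orthogonal to $G$ may be added to the induced model.

**Lemma 1.** *In the setting of theorem 2, let $Z\in\mathbb R^{p\times m}$ satisfy $GZ^\top=0$. Then for all sufficiently small $\epsilon\ge0$,*

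$$L(\theta)=\inf_{S,\ \alpha,\ M\in\mathbb R^{d_y\times p}}\Phi\big(MZ+\tilde F_\theta(\alpha,\epsilon,S)\big).$$

The second lemma passes orthogonality from the output $P$ of a linear layer to its input $Z$. In it, $\Delta$ is a change in the weights of the layer, and $A$ carries the resulting change to the predictions $Q$. The lemma abstracts the argument that Kawaguchi and Bengio (2019, lemma 2) gave for ResNets.

**Lemma 2.** *Under assumption 1, let $Q\in\mathbb R^{d_y\times m}$ and $G=\nabla\Phi(Q)$. Let $A\in\mathbb R^{d_y\times n}$ with $n\ge d_y$, let $P\in\mathbb R^{n\times m}$, and let $Z\in\mathbb R^{p\times m}$. Suppose that every sufficiently small $\Delta\in\mathbb R^{n\times p}$ satisfies*

*(i) $\Phi(Q+A\Delta Z)\ge\Phi(Q)$, and*

*(ii) $G(P+\Delta Z)^\top=0$ if $A\Delta=0$.*

*Then $GZ^\top=0$.*

Theorem 3 uses lemma 2 once, and theorem 4 uses it once per layer. The point in theorem 4 is to prove orthogonality not only at $\theta$, but at all nearby parameters with the same predictions and the same structure. The induction hypothesis then supplies condition (ii), so each step perturbs only one layer.

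## 5 Conclusion

A local minimum is globally optimal in its induced model because the induced convex objective has an explicit critical point that reproduces the trained predictions. This observation proves the main theorem of KHK and characterizes when its conclusion holds. It also reduces each application to an orthogonality relation, which can be carried backward through a network one layer at a time.

## Appendix: Proofs of Theoretical Results

**A.1 Proof of Theorem 1.** Assumption 2 gives $L_\theta(g(\theta))=L(\theta)$. Together with the chain rule, it also gives

$$\partial_kL_\theta(g(\theta))=\langle\nabla\Phi(F(\theta)),\partial_kF(\theta)\rangle=\partial_kL(\theta).$$

Hence $g(\theta)$ minimizes the convex function $L_\theta$ exactly when $\nabla L(\theta)=0$. □

**A.2 Proof of Theorem 2.** Choose $\epsilon_0>0$ so that $F$ is differentiable and $L\ge L(\theta)$ on $B=B(\theta,\epsilon_0)$. Fix $\epsilon\in[0,\epsilon_0)$ and $S\subseteq_{\rm fin}\mathcal V[\theta,\epsilon]$. Adding $0$ to $S$ can only enlarge the model class, so we may assume that $S_1=0$. Put $\theta^{j}=\theta+\epsilon S_j\in B$ and $\alpha^*=[g(\theta),0,\dots,0]$. Assumption 2 and the definition of $\mathcal V$ give $\tilde F_\theta(\alpha^*,\epsilon,S)=F(\theta)=F(\theta^{j})$. Hence, by the chain rule,

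$$\frac{\partial\tilde L_\theta}{\partial\alpha_{k,j}}(\alpha^*,\epsilon,S)=\big\langle\nabla\Phi(F(\theta^{j})),\,\partial_kF(\theta^{j})\big\rangle=\partial_kL(\theta^{j}).\tag{A.1}$$

The right side is zero, because $L(\theta^{j})=L(\theta)$ is the minimum of $L$ on the open set $B$. Thus $\alpha^*$ minimizes the convex function $\tilde L_\theta(\cdot,\epsilon,S)$, and the minimum value is $\Phi(F(\theta))=L(\theta)$. □

**A.3 Proof of Corollary 1.** Equation A.1 uses only the two assumptions and the differentiability of $F$ at the points $\theta^{j}$. If all the points $\theta+\epsilon v$ are critical, its right side vanishes, and we conclude as in section A.2. If some $\theta+\epsilon v$ is not critical, take $S=\{0,v\}$. Then $\tilde L_\theta(\cdot,\epsilon,S)$ has the value $L(\theta)$ and a nonzero gradient at $\alpha^*$, so it also takes a smaller value. □

**A.4 Proofs of Lemmas 1 and 2.**

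**Proof of Lemma 1.** Take $\epsilon$, $S$, and $\alpha^*$ as in section A.2. The objective is convex and differentiable in $(M,\alpha)$, and its value at $(0,\alpha^*)$ is $L(\theta)$. At that point, its gradient in $\alpha$ vanishes by section A.2, and its gradient in $M$ is $GZ^\top=0$. The point is therefore a global minimum. □

**Proof of Lemma 2.** Put $K=GZ^\top$. The gradient of $\Delta\mapsto\Phi(Q+A\Delta Z)$ at $0$ is $A^\top K$, so condition (i) gives $A^\top K=0$. Suppose that $Kb\ne0$ for some vector $b$. Since $A^\top(Kb)=0$, we have $\operatorname{rank}A<d_y\le n$, and so $Aa=0$ for some $a\ne0$. Apply condition (ii) with $\Delta=0$ and with $\Delta=s\,ab^\top$ for a small $s>0$. Subtracting gives $s\,(Kb)a^\top=0$, a contradiction. □

**A.5 Proof of Theorem 3.** Assumption 2 holds because $F$ is linear in $W$. Let $B$ be as in section A.2. We apply lemma 2 with

$$Q=F(\theta),\qquad A=W,\qquad Z=z(X;u),\qquad P=X+RZ.$$

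Replacing $R$ by $R+\Delta$ changes the predictions to $W(P+\Delta Z)=Q+W\Delta Z$. For small $\Delta$, the new parameter lies in $B$, which gives condition (i). If also $W\Delta=0$, the new parameter has the predictions $Q$ and so minimizes $L$ on $B$. The gradient in $W$ at that parameter is $G(P+\Delta Z)^\top$, and its vanishing is condition (ii).

Hence $GZ^\top=0$. Condition (ii) at $\Delta=0$ then gives $GX^\top=GP^\top-GZ^\top R^\top=0$. Apply lemma 1 to the matrix obtained by stacking $X$ and $Z$. □

**A.6 Proof of Theorem 4.** Assumption 2 holds because $F$ is linear in $W^{(H+1)}$. Fix the sets $J^{(l)}$, and shrink the ball $B$ of section A.2 so that property 2 holds on it. Define

$$\mathcal M=\{\theta'\in B:\ F(\theta')=F(\theta)\text{ and }\theta'\text{ has property 3}\}.$$

This set contains $\theta$. Each of its points minimizes $L$ on $B$ and has $\nabla\Phi(F(\theta'))=G$. We show by downward induction on $l=H,\dots,t$ that

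$$G\,h^{(l)}(\theta')^\top=0\quad\text{for all }\theta'\in\mathcal M.\tag{A.2}$$

For $l=H$, the left side is the gradient of $L$ in $W^{(H+1)}$ at $\theta'$, which vanishes.

Assume equation A.2 for some $l>t$, and fix $\theta'\in\mathcal M$. Let $Z=h^{(l-1)}(\theta')$, and let $P$ consist of the rows $J^{(l)}$ of $h^{(l)}(\theta')$. For $r>l$, let $A^{(r)}$ be the block of $W^{(r)}$, taken at $\theta'$, with rows $J^{(r)}$ and columns $J^{(r-1)}$. Put

$$A=A^{(H+1)}\cdots A^{(l+1)}\in\mathbb R^{d_y\times|J^{(l)}|}.$$

Obtain $\theta'_\Delta$ from $\theta'$ by adding $\Delta$ to the rows $J^{(l)}$ of $W^{(l)}$. For small $\Delta$, this parameter lies in $B$. It retains property 3, which does not constrain those rows.

By property 2, the rows $J^{(l)}$ of $h^{(l)}$ become $P+\Delta Z$, while its other rows are unchanged. In each later layer $r$, property 3 confines the change to the rows $J^{(r)}$. These rows act linearly, so the change is multiplied by $A^{(r)}$. Therefore

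$$F(\theta'_\Delta)=F(\theta)+A\Delta Z.$$

Since $L\ge L(\theta)$ on $B$, condition (i) of lemma 2 holds with $Q=F(\theta)$. If $A\Delta=0$, then $\theta'_\Delta\in\mathcal M$, and equation A.2 at $\theta'_\Delta$ gives condition (ii). As $|J^{(l)}|\ge d_y$, lemma 2 yields $GZ^\top=0$. This completes the induction.

Finally, apply lemma 1 to the matrix obtained by stacking $h^{(t)}(\theta),\dots,h^{(H)}(\theta)$. □

**A.7 The Convention on Activation Functions.** No proof above depends on this section. It shows that theorem 4 fails if an activation function may mix units.

Let $H=2$, $t=1$, $d_0=d_1=d_2=2$, and $d_y=1$. Take $X=I_2$, the targets $(0,-1)$, unit weights $\lambda_i$, and the squared loss. Let $\sigma^{(1)}$ be the identity, and let $\sigma^{(2)}(s,s')=(s,\varphi(s)-s)$, where $\varphi$ is smooth, equals $s^2$ near $0$, and vanishes near $1$. The point $W^{(1)}=W^{(2)}=I_2$, $W^{(3)}=[1,1]$ has properties 1 to 3 with $J^{(2)}=\{1\}$, and its loss is $1$.

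At a nearby point, write $W^{(3)}=[w+c,w]$, and let $(p_1,p_2)$ be the first row of $W^{(2)}W^{(1)}$. Since $2wp_1^2\ge1$ there,

$$L=(cp_1)^2+(1+cp_2+wp_2^2)^2\ \ge\ 1+p_1^2c^2+2cp_2+2wp_2^2\ \ge\ 1.$$

The point is thus a local minimum with loss $1$, although a linear model on $h^{(1)}=I_2$ has loss $0$.
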